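# Path Margins for Multiclass Decision DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present new generalization bounds for the Decision Directed Acyclic Graph (DDAG). The bound of Platt, Cristianini and Shawe-Taylor sums the inverse squared margins of all $N(N-1)/2$ nodes, as do the sharper bounds that follow from recent two-class results. We show that a margin need only be measured on those examples of a node's two classes that actually arrive at the node. At fixed confidence, the error of the hard margin DAGSVM is $O(R^2D_{\rm path}/m)$, where $D_{\rm path}$ sums the inverse squares of these *path margins*. There is no logarithmic factor in the sample size or in the number of classes. The new sum never exceeds the old one, and for ordered classes it can be smaller by a factor of order $N$. With one logarithm, the bound extends to a wide family of training rules, including soft margins. We also prove that no such bound holds for all DDAGs at once.

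## 1 Introduction

A multiclass classifier built from two-class classifiers usually consults only a few of them on a given input. A DDAG on $N$ classes has $K=N(N-1)/2$ nodes, but evaluates only $N-1$. Its error bounds have not reflected this economy.

Platt, Cristianini and Shawe-Taylor [10] introduced the DDAG, together with the DAGSVM algorithm, which puts an SVM at each node. Let $m$ examples lie in a ball of radius $R$, let the $ij$-node separate classes $i$ and $j$ with margin $\gamma_{ij}$, and put $D'=\sum_{i<j}\gamma_{ij}^{-2}$. Their main theorem bounds the error, with probability $1-\delta$, by

$$O\left(\frac{R^2D'\log^2m+K\log m+\log(1/\delta)}{m}\right).$$

They suggested that the margins that matter for a training point should be only those of its own cell. Their second theorem treats one class at a time, but still charges every node of that class.

Two-class theory has since become sharp. Larsen and Schalburg [9] obtained the rate $(R^2/\gamma^2)\log(em\gamma^2/R^2)/m$ uniformly over hyperplanes, matching the lower bound of [5]. Hanneke and Kontorovich [8] recently removed the logarithm for the hard margin SVM without threshold. A DDAG errs only when a node of the true class errs, so these results can be added over the nodes. The argument of [8] extends to thresholds (Lemma 7 below), and we therefore regard $O(R^2D'/m)$ as the best known margin bound for DAGSVM. Stable compression [2, 7] gives a different bound, proportional to the number of support vectors.

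The disadvantage of all these margin bounds is that $R^2D'\ge K$, so they are vacuous until $m$ is of order $N^2$. Bounds for decision trees do take account of where the examples travel [1, 3]. However, they charge a node for every example that it routes. In a DDAG these may belong to classes on which the node was never trained, and on which it has no margin.

In Section 2, we define path margins. In Section 3, we bound the error in terms of path margins alone, and show what limits such bounds. Section 4 draws the consequences for DAGSVM, and Section 5 compares the bounds. The proofs are in Section 6.

## 2 Decision DAGs and Path Margins

Inputs lie in the ball of radius $R$ about the origin of a separable Hilbert space. The training sample consists of $m$ independent labeled examples, and $\epsilon(G)$ is the probability that $G$ misclassifies a new one. The order $1,\dots,N$ of the classes is fixed in advance. Logarithms are natural, and $C$ denotes a universal constant.

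A *Perceptron DDAG* [10] has a node for each pair $i<j$, holding a unit vector $w$ and a threshold $|\theta|\le R$. Evaluation starts at node $(1,N)$. From $(i,j)$ it moves to $(i,j-1)$ if $\langle w,x\rangle>\theta$, and otherwise to $(i+1,j)$. On reaching $(k,k)$ it outputs $k$. The nodes visited form the *evaluation path* of $x$. At the $ij$-node, the *signed margin* of an example is $\langle w,x\rangle-\theta$ if its class is $i$, and $\theta-\langle w,x\rangle$ if its class is $j$.

**Definition 1** Path margins. *An example is* tested *at the $ij$-node if its class is $i$ or $j$ and the node is on its evaluation path. The* path margin *$\rho_{ij}$ is the least signed margin of a training example tested there, or $\infty$ if there is none. When all path margins are positive, $D_{\rm path}=\sum_{i<j}\rho_{ij}^{-2}$. For $\lambda=(\lambda_{ij})\in(0,\infty]^K$, $M(\lambda)$ is the number of training examples that have signed margin less than $\lambda_{ij}$ at some $ij$-node where they are tested.*

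If each node separates its two classes, then $\rho_{ij}\ge\gamma_{ij}$. Hence $D_{\rm path}\le D'$, while $M(\rho)=0$.

**Definition 2** Local rules. *A training rule is* local *if, for all $i<j$, the perceptron at the $ij$-node is a measurable function of the training labels and of those training inputs whose class is not strictly between $i$ and $j$.*

Any rule that trains each node on its own two classes is local. This includes DAGSVM with hard or soft margins, for a fixed kernel and regularization parameter. If a node's training problem has no solution, it receives a fixed default perceptron.

## 3 Analysis of Generalization

Our main result concerns the hard margin DAGSVM, whose $ij$-node is the maximal margin hyperplane, with threshold, for all examples of classes $i$ and $j$.

**Theorem 1** *With probability at least $1-\delta$ the following holds. If every class occurs in the sample and each pair of classes is linearly separable there, then the hard margin DAGSVM $G$ satisfies, for all $\lambda$,*

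$$\epsilon(G)\le\frac Cm\left(M(\lambda)+\sum_{i<j}\frac{R^2}{\lambda_{ij}^2}+N\log^2\frac2\delta\right).\tag{1}$$

*Moreover, for every set $H$ of training examples,*

$$\epsilon(G)\le\frac Cm\left(|H|+\sum_{ij\in A(H)}\frac{R^2}{\gamma_{ij}^2}+N\log^2\frac{2N}\delta\right),\tag{2}$$

*where $A(H)$ is the set of nodes at which some example outside $H$ is tested and has signed margin exactly $\gamma_{ij}$.*

**Proof**: in Section 6. □

Class 1 is tested at $N-1$ nodes, so $R^2D_{\rm path}\ge(N-1)/4$. Taking $\lambda=\rho$ in (1) therefore gives, for fixed $\delta$,

$$\epsilon(G)=O\left(R^2D_{\rm path}/m\right).$$

Other choices of $\lambda$ exempt awkward examples at unit cost each, however many nodes they affect. Inequality (2), with $H=\emptyset$, drops every node whose path margin exceeds its ordinary margin.

Path margins also control DDAGs that do not maximize the margin, or that do not separate the data. Let $m_{ij}$ be the number of examples in classes $i$ and $j$.

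**Theorem 2** *For every local rule, with probability at least $1-\delta$, the resulting Perceptron DDAG $G$ satisfies, for all $\lambda$,*

$$\epsilon(G)\le\frac Cm\left(M(\lambda)+\sum_{\lambda_{ij}<\infty}\frac{R^2}{\lambda_{ij}^2}\log\Big(e+\frac{m_{ij}\lambda_{ij}^2}{R^2}\Big)+N\log\frac2\delta\right).$$

**Proof**: in Section 6. □

For $N=2$ every rule is local, and the path margin is the ordinary margin. Known lower bounds thus show that the linear dependence in Theorem 1 [6] and the logarithm in Theorem 2 [5] are necessary.

The theorem of [10] holds for all DDAGs at once, and its $\log(1/\delta)$ term carries no factor $N$. Neither feature can be kept in Theorem 2.

**Theorem 3** *Let $N\ge3$, and let $L$ be an integer with $1\le L\le m/(N-2)$. Consider the event that every node separates the training examples of its two classes, $R^2D_{\rm path}\le24N$, and $\epsilon(G)\ge(N-2)L/(8m)$. There is a distribution for which this event has probability*

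*(a) at least $1/3$ under a suitable unrestricted rule;*

*(b) at least $2^{-L}/3$ under a suitable local rule.*

**Proof**: in Section 6. □

With the largest $L$, part (a) gives error at least $1/16$ however large $m$ is. With $L$ much larger than $\log m$, part (b) shows that the term $N\log(2/\delta)$ in Theorem 2 has the right order.

## 4 The DAGSVM algorithm

Theorem 1 gives a role to the order of the classes, on which $D'$ does not depend. Suppose that consecutive classes resemble each other, as grades or age groups do. Specifically, suppose that every node $(a,b)$ with $b-a\ge3$ prefers $a$ on the training examples of class $a+1$, and prefers $b$ on those of class $b-1$.

An example of class $j$, with $1<j<N$, then stays strictly inside the current interval until it reaches $(j-1,j+1)$. It is tested only once, against a neighbor. The only finite path margins belong to nodes of the form $(j,j+1)$, $(1,j)$ and $(j,N)$. Thus $D_{\rm path}$ has fewer than $3N$ terms.

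The analysis also suggests a lazy form of the algorithm for pairwise separable data. Build the layers from the root downwards. If some training example is tested at the $ij$-node, train the usual SVM there. Otherwise, install the bisector of the two class means.

This rule is local, by induction on the layers: the choice at $(i,j)$ depends only on classes $i$ and $j$ and on earlier nodes $(a,b)$ with $a\le i<j\le b$. Theorem 2 therefore applies, with $M(\lambda)=0$ and with one term for each SVM actually trained.

## 5 Comparisons and Conclusions

We compare the bounds on a problem that can be solved exactly. The classes are equally likely. An input of class $j$ is $u_j+u_{j+1}+z$, where $z$ is uniform on a large finite set, and all the vectors $u_j$ and $z$ are orthonormal. Thus $R^2=3$. Take $m=N^2$. With probability tending to one, all classes occur and no $z$ is repeated.

At node $(a,b)$, all examples of one class have the same inner product with the difference of the two class means. The SVM is therefore the bisector of the means, and every example is a support vector. If $n_a,n_b$ are the class sizes, the squared distance between the means is $1/n_a+1/n_b$ plus either 2 or 4. Hence $2\le R^2/\gamma_{ab}^2\le6$.

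When $b-a\ge3$, examples of classes $a+1$ and $b-1$ have inner products $1$ and $-1$ with the difference of the means. The corresponding threshold is $(1/n_a-1/n_b)/2$, so the condition of Section 4 holds. We obtain $R^2D_{\rm path}\le18N$, whereas $R^2D'\ge N(N-1)$.

| Bound | What is counted | Order at $m=N^2$, fixed $\delta$ |
|---|---|---|
| Platt et al. [10] | all margins | $\log^2N$ |
| [9], node by node | all margins | $\log N$ |
| [8], node by node | all margins | $1$ |
| Stable compression [2, 7] | support vectors | $1$ |
| Theorem 2 | path margins | $(\log N)/N$ |
| Theorem 1 | path margins | $1/N$ |

Table 1: Error bounds for DAGSVM on ordered classes

In summary, the error of DAGSVM is controlled by the margins that its training examples meet at the nodes of their own class. At fixed confidence, the bound is never worse in order than the best previous margin bound, and it can be better by a factor of order $N$. The gain depends on the data, and our constants are large. We do not know whether $\log^2(2/\delta)$ in (1) can be reduced to $\log(2/\delta)$.

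## 6 Appendix: Proof of Main Theorem

Rescale so that $R=1$. Sets of examples are indexed, so repeated points count separately. Events that quantify over hyperplanes are projections of Borel sets, and are measurable after completion.

For an affine function $f=\langle w,\cdot\rangle+\beta$, write $\|f\|^2=\|w\|^2+\beta^2$. Then $|f(x)|\le\sqrt2\|f\|$ on the unit ball. We call a random variable $Y\ge0$ *light* if $\Pr(Y>y)\le2e^{-y}$ for all $y\ge0$.

**Definition 3** *Class $j$ has two* diagonals*, one of which may be empty: the nodes $(j,j+t)$ and the nodes $(j-t,j)$, each numbered by $t\ge1$. Fix one of them. The* depth *$\tau(x)$ is $t$ if the first node involving $j$ on the evaluation path of $x$ is node $t$ of this diagonal, and is 0 otherwise. The* error set *$E$ of the diagonal consists of those $x$ that, when labeled $j$, have signed margin at most 0 at some node $t\le\tau(x)$.*

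A point that enters the diagonal visits nodes $\tau(x),\tau(x)-1,\dots,1$, unless class $j$ is eliminated on the way. So every misclassified point of class $j$ lies in one of the two error sets. Likewise, an example of class $j$ that is not counted in $M(\lambda)$ is tested at every $t\le\tau(x)$, with signed margin at least $\lambda_t$.

The function $\tau$ is determined by the nodes $(a,b)$ with $a<j<b$. Under a local rule, it does not depend on the training inputs of class $j$. When treating a diagonal of class $j$, we always condition on all labels and on all inputs of the other classes. Then $\tau$ is fixed, and the inputs of class $j$ form a sample $S$ of $n=n_j$ independent points from the class distribution $P=P_j$. Diagonals with $n=0$ contribute nothing to the next lemma, and can be ignored.

**Lemma 4** *With probability at least $1-\delta/2$,*
$$m\,\epsilon(G)\le2\sum_{\rm diagonals}n_jP_j(E)+2N+2\log(2/\delta).$$

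**Proof** Let $p_J$ and $n_J$ be the probability and the sample count of a set $J$ of classes. We have
$$\mathbb E\exp(mp_J/2-n_J)\le\exp\big(mp_J(e^{-1}-1/2)\big)\le1.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $J$ satisfies $mp_J-2n_J\le2N+2\log(2/\delta)$. If $\epsilon_j\le1$ is the error rate on class $j$, then
$$m\,\epsilon(G)\le2\sum_jn_j\epsilon_j+\sum_j(mp_j-2n_j)_+.$$
The last sum equals $mp_J-2n_J$ for some $J$. □

The next lemma is the ghost sample step of [8], in a general form.

**Lemma 5** *Assign to each $n$-sample a collection of pairs $(E,b)$, where $E$ is a measurable set and $b\ge0$, independently of the order of the sample. Suppose that, for $1\le q\le n$ and every set $T$ of $n+q$ points, at most $e^{3q}$ of the $q$-subsets $I\subset T$ satisfy $I\subset E$ for some pair $(E,b)$ assigned to $T\setminus I$ with $b\le q$. Then there is a light $Y$ such that every pair assigned to $S\sim P^n$ satisfies*
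$$nP(E)\le e^4(b+1+Y).$$

**Proof** Let $\Omega_q$ be the event that some pair assigned to $S$ has $b\le q$ and $P(E)>e^4q/n$. It is empty for $q>n$.

For $q\le n$, append $q$ independent points to $S$. By symmetry, they form one of the counted subsets with probability at most $e^{3q}/\binom{n+q}q\le(e^3q/n)^q$. Given $S\in\Omega_q$, they do so with probability at least $(e^4q/n)^q$. Hence $\Pr(\Omega_q)\le e^{-q}$.

Let $Y$ be the largest $q$ for which $\Omega_q$ occurs, or 0 if there is none. Then $Y$ is light. Given a pair, take for $q$ the least integer exceeding both $b$ and $Y$. □

Now fix a nonempty finite set of negative examples. For a nonempty set of positive examples separable from it, the SVM is the function $f=\langle w,\cdot\rangle+\beta$ that minimizes $\|w\|$ subject to $f\ge1$ on the positives and $f\le-1$ on the negatives. Its margin is $1/\|w\|\le1$. The Karush–Kuhn–Tucker conditions [11] supply multipliers $\alpha_x\ge0$ on the positives, vanishing unless $f(x)=1$, and a convex combination $y$ of negatives with $f(y)=-1$, such that

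$$w=\sum_x\alpha_x(x-y),\qquad\sum_x\alpha_x=\|w\|^2/2.$$

**Lemma 6** *(i) If an affine function $g$, with weight vector $w_g$, is at most $-1$ on the negatives, then $\langle w,w-w_g\rangle\le\sum_x\alpha_x(1-g(x))$.*

*(ii) Two SVMs $f,f'$ with the same negatives satisfy $|\beta-\beta'|\le\|w-w'\|$, and $|f-f'|\le2\|w-w'\|$ on the ball.*

*(iii) If $f'$ is the SVM after deletion of a proper subset $J$ of the positives, then $\|w'\|\le\|w\|$, and $|f-f'|\le4\sum_{x\in J}\alpha_x$ on the ball.*

**Proof** (i) We have $\langle w,w_g\rangle=\sum\alpha_x(g(x)-g(y))\ge\sum\alpha_x(g(x)+1)$ and $\|w\|^2=2\sum\alpha_x$.

(ii) The function $f-f'$ is nonnegative at $y$ and nonpositive at $y'$. It therefore vanishes somewhere in the ball, which gives both claims.

(iii) The function $f$ remains feasible, so $\|w'\|\le\|w\|$, and (i) gives $\langle w',w'-w\rangle\le0$. By (i) and (ii),
$$\langle w,w-w'\rangle\le\sum_{x\in J}\alpha_x(f-f')(x)\le2\|w-w'\|\sum_{x\in J}\alpha_x.$$
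Adding the two inequalities gives $\|w-w'\|\le2\sum_J\alpha_x$. Now apply (ii). □

The following result and its entropy proof are due to Hanneke and Kontorovich [8] in the case without threshold. We give the adaptation in full.

**Lemma 7** *Let the positives be $S\sim P^n$, and put $C_0=17e^4$. There is a light $Y$ such that $nP(f\le0)\le C_0(\|w\|^2+Y)$ whenever the SVM $f$ exists.*

**Proof** We apply Lemma 5 to the pair $(\{f\le0\},16\|w\|^2)$, and use $\|w\|\ge1$. Put $k=q/16$. We must count the $q$-sets $I\subset T$ for which the SVM $f_I$ of $T\setminus I$ has $\|w_I\|^2\le k$ and is nonpositive on $I$.

Let $I$ be uniform on a nonempty family $\mathcal A$ of such sets. Write
$$\bar f=\mathbb Ef_I,\qquad v=\mathbb E\|f_I-\bar f\|^2,\qquad p_x=\Pr(x\in I).$$
Call $x$ *open* if $0<p_x<1$, and let $u\le q$ be the sum of $p_x$ over open points. For open $x$, put
$$a_x=\mathbb E[f_I(x)\mid x\notin I]-\mathbb E[f_I(x)\mid x\in I]\ge1.$$
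Then $1-\bar f(x)\le p_xa_x$. A point with $p_x=0$ has $\bar f(x)\ge1$, and a point with $p_x=1$ never has a multiplier.

A variance is half the mean squared distance between independent copies, so Lemma 6(ii) gives $v\le2\mathbb E\|w_I-\bar w\|^2\le2k$. If there are open points, Lemma 6(i) with $g=\bar f$ also gives

$$v\le2\,\mathbb E\langle w_I,w_I-\bar w\rangle\le k\max_{x\ \rm open}p_xa_x.\tag{3}$$

Let $\Phi(v)=v\log(2e^2k/v)$, with $\Phi(0)=0$. On $[0,2k]$ this function is concave, increasing and at most $4k$. We prove by induction on $|\mathcal A|$ that
$$\log|\mathcal A|\le4\Phi(v)+2u.$$
The right side is at most $16k+2q=3q$, as required.

The case $|\mathcal A|=1$ is trivial. Otherwise, split $\mathcal A$ according to whether an open point $x$ belongs to $I$, and write $p=p_x$ and $a=a_x$. On average over the two parts, weighted by size:

- $\log|\mathcal A|$ falls by the binary entropy $\mathrm{Ent}(p)$;
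- $u$ falls by at least $p$;
- $v$ falls by some $\Delta\ge p(1-p)a^2/2>0$, by the law of total variance;
- $\Phi(v)$ falls by at least $\Delta\Phi'(v)$, by concavity.

So it suffices to find $x$ with $\mathrm{Ent}(p)\le4\Delta\Phi'(v)+2p$. Any open point with $p>1/2$ will do. If there is none, take the maximizer in (3). Since $\Phi'(v)=\log(2ek/v)\ge1$,
$$\mathrm{Ent}(p)\le p\log(e/p)\le p\big(\log a+\Phi'(v)\big)\le pa^2\Phi'(v)\le4\Delta\Phi'(v).\qquad\square$$

Adding Lemma 7 over a diagonal would charge a confidence term for every node. We avoid this by holding out a small random part of the sample, and using Lemma 7 only at the few nodes that move as a result. Holding out inessential examples is the idea of stable compression [2], and estimate (6) below is a form of the leave-one-out argument [11]. Here each node loses only those held-out examples that reach it, since the others could move it arbitrarily.

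Let $f_t$ be the SVM at node $t$ of the diagonal, with class $j$ positive, and let $d_t=\|w_t\|^2$. For $H\subset S$, let $\mathcal T(H)$ be the set of $t$ such that $f_t(x)=1$ for some $x\in S\setminus H$ with $\tau(x)\ge t$. Put
$$b(H)=|H|+\sum_{t\in\mathcal T(H)}d_t,\qquad r(H)=\max\big(\mathcal T(H)\cup\{0\}\big).$$

**Lemma 8** *There is a random $V\ge0$ with $\Pr(V>y)\le15e^{-y}$ such that, whenever all the $f_t$ exist, every $H\subset S$ satisfies*
$$nP(E)\le C\left(1+b(H)+\log^2(1+r(H))+V^2\right).$$

**Proof** Let $Y_t$ be the variable of Lemma 7 for node $t$, and put $C_1=12C_0+160e^4$. For an integer $s\ge1$, let $A_s$ be the event that all the $f_t$ exist, that $nP(E)>C_1s^2$, and that some $H$ has $b(H)\le s^2$ and $Y_t\le s$ for all $t\in\mathcal T(H)$. We will show that

$$\Pr(A_s)\le8e^{-s}.\tag{4}$$

*The held-out examples.* Put each example of $S$ into a set $B$ independently, with probability $\pi=1/(2s)$. Let $h_t$ be the SVM at node $t$ after deletion of
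$$J_t=\{x\in B:\tau(x)\ge t\},$$
with $h_t\equiv1$ if this SVM does not exist. Define
$$F=\{x:h_t(x)\le1/2\text{ for some }t\le\tau(x)\},\qquad Z=|B\cap F|.$$

Condition on the indices in $B$ and on the examples outside $B$. The examples in $B$ are then an independent sample from $P$. Whether a point $x$ lies in $F$ depends on this sample only through its members of depth less than $\tau(x)$.

We apply Lemma 5 to this sample and the pair $(F,Z)$. To describe a counted set $I$, scan $T$ in order of increasing depth. At each point $x$, the part of $I$ already described determines whether $x\in F$. If $x\notin F$, then $x\notin I$. Otherwise, one bit says whether $x\in I$. At most $q+Z\le2q$ bits are used, so there are at most $4^q\le e^{3q}$ counted sets. Hence there is a light $Y'$, taken to be 0 when $B$ is empty, with

$$|B|\,P(F)\le e^4(Z+1+Y').\tag{5}$$

*The effect of deletion.* Now fix a sample in $A_s$ and a witness $H$, and write $\mathcal T=\mathcal T(H)$. If $H$ is empty, add one example to it, keeping $\mathcal T$ unchanged. Then $|H|\le2s^2$, so $B$ misses $H$ with probability at least $(1-\pi)^{2s^2}\ge e^{-2s}$. Condition on this event, and write $\mathbb E'$ for the expectation over $B$. All the SVMs $h_t$ now exist. For $t\notin\mathcal T$, the deleted examples have zero multipliers, so $h_t=f_t$.

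For $t\in\mathcal T$, the set $J_t$ is a random subset of $X_t=\{x\in S\setminus H:\tau(x)\ge t\}$, with inclusion probability $\pi$. For each $J\subset X_t$, fix multipliers $\alpha^J$ for the problem with $J$ deleted. If $x\in J_t$ and $h_t(x)\le1/2$, then Lemma 6(iii) gives $\alpha_x^{J_t\setminus\{x\}}\ge1/8$. Adding one element to a set multiplies its probability by $\pi/(1-\pi)\le2\pi$. The expected number of such $x$ is therefore at most
$$8\,\mathbb E'\sum_{x\in J_t}\alpha_x^{J_t\setminus\{x\}}\le16\pi\,\mathbb E'\sum_{x\in X_t\setminus J_t}\alpha_x^{J_t}\le8\pi d_t.$$
Nodes outside $\mathcal T$ put no training example into $F$, so

$$\mathbb E'Z\le8\pi s^2=4s.\tag{6}$$

By Lemma 6(iii), $|f_t-h_t|\le1/2$ on the ball unless the multipliers of $f_t$ on $J_t$ total more than $1/8$. By Markov's inequality, the exception has probability at most $4\pi d_t$. When $|f_t-h_t|\le1/2$, the part of $E$ due to node $t$ lies in $F$. Using Lemma 7 for the exceptional nodes,

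$$\mathbb E'\,nP(E\setminus F)\le\sum_{t\in\mathcal T}\min(1,4\pi d_t)\,C_0(d_t+s)\le C_0(s^2+4\pi s^3)=3C_0s^2.\tag{7}$$

Finally, $n>C_1s^2$, so $|B|$ is binomial with mean at least $n/(4s)\ge16$. By Chebyshev's inequality, $|B|<n/(8s)$ has probability at most $1/4$.

*Comparison.* Apply Markov's inequality to (6) and (7). With conditional probability at least $1/4$, we have simultaneously
$$Z\le16s,\qquad nP(E\setminus F)\le12C_0s^2,\qquad|B|\ge n/(8s).$$
In that case $|B|P(F)>(C_1-12C_0)s/8=20e^4s$, and (5) forces $Y'>3s$. Averaging over the sample gives
$$\tfrac14e^{-2s}\Pr(A_s)\le\Pr(Y'>3s)\le2e^{-3s},$$
which is (4).

Let $W$ be the largest $s$ for which $A_s$ occurs, or 0 if there is none, and put
$$V=\max\Big(W,\ \max_t\big(Y_t-2\log(1+t)\big)\Big).$$
Then $\Pr(V>y)\le\sum_{s>y}8e^{-s}+2e^{-y}\sum_{t\ge1}(1+t)^{-2}\le15e^{-y}$.

Given $H$, let $s$ be the least integer exceeding both $\sqrt{b(H)}$ and $V+2\log(1+r(H))$. Then $H$ meets the conditions in $A_s$, but $A_s$ does not occur. Thus $nP(E)\le C_1s^2$, which gives the claim. □

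**Proof of Main Theorem**: Apply Lemma 8 to each of the at most $2N$ diagonals. The tail bounds hold conditionally, and hence unconditionally. For an integer $p\ge1$ they give $\mathbb EV^{2p}\le15(2p)!$, so $V^2$ has $L_p$ norm at most $60p^2$. Take $p=\lceil\log(2/\delta)\rceil$. The inequalities of Minkowski and Markov, which need no independence, give
$$\sum_{\rm diagonals}V^2\le120eNp^2$$
with probability at least $1-\delta/2$. Assume this event and that of Lemma 4. Each node lies on two diagonals, and each example belongs to the sample of at most two.

For (2), use on each diagonal the members of $H$ in its class. Then $\mathcal T(H)\subset A(H)$, $d_t=\gamma_t^{-2}$ and $1+r(H)\le N$. Summing Lemma 8 over the diagonals and applying Lemma 4 proves (2).

For (1), let $H$ consist of the examples counted by $M(\lambda)$. If $t\in\mathcal T(H)$, an example outside $H$ is tested at $t$ with signed margin $\gamma_t$. Hence $\lambda_t\le\gamma_t$, and $d_t\le\lambda_t^{-2}$.

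If $r=r(H)>0$, some example outside $H$ is tested at all of the nodes $1,\dots,r$. Signed margins are at most 2, so $\lambda_t\le2$ for $t\le r$. Therefore
$$\log^2(1+r)\le r\le4\sum_t\lambda_t^{-2}.$$
Summing as before proves (1). □

**Proof of Theorem 2**: We describe a set by the mistakes of a perceptron, as in the compression argument of [4]. Fix a diagonal, and put $\omega(d)=d\log(e+n/d)$, with $\omega(0)=0$.

Consider any perceptrons on the diagonal, any $\lambda$, and any $H\subset S$ such that each $x\in S\setminus H$ has signed margin at least $\lambda_t$ at all $t\le\tau(x)$. Now write $d_t=\lambda_t^{-2}$, and assign to $S$ the pair $(E,33b)$, where
$$b=|H|+\sum_t\omega(d_t).$$
We check the hypothesis of Lemma 5. Put $b_0=q/33$, and fix a witness with $b\le b_0$ for each counted set $I\subset T$.

For this witness, let $r$ be the largest depth in $T\setminus(I\cup H)$, or 0 if that set is empty. For $t\le r$, let $g_t$ be the signed margin at node $t$ divided by $\lambda_t$. Then $d_t\ge1/4$ and $\|g_t\|^2\le2d_t$. For $t>r$, let $g_t=0$.

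A uniformly random subset $U\subset T$ contains $H$ and misses $I$ with probability at least $2^{-q-b_0}$. Fix a $U$ that does so for at least this fraction of the counted sets, and consider only those sets. For $x\in T\setminus U$:

- if $x\notin I$, then $g_t(x)\ge1$ for all $t\le\tau(x)$;
- if $x\in I$, then $g_t(x)\le0$ for some $t\le\tau(x)$.

Scan $T\setminus U$ in a fixed order, starting with affine functions $\hat g_t=0$. Guess that $x\in I$ exactly when $\hat g_t(x)<1/2$ for some $t\le\tau(x)$. After a wrong guess on $x\notin I$, add the vector $(x,1)/4$ to one such $\hat g_t$. After a wrong guess on $x\in I$, subtract that vector from a $\hat g_t$ with $t\le\tau(x)$ and $g_t(x)\le0$.

Either update lowers $\|g_t-\hat g_t\|^2$ by at least $1/4-1/8=1/8$. So the number $k_t$ of updates at node $t$ is at most $16d_t$, and is zero for $t>r$. The sets of points at which the nodes are updated determine the whole scan, and hence determine $I$.

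The sequence $(k_1,\dots,k_r)$ has a unary code of length $r+\sum k_t\le20b_0$. At most $2^{20b_0+1}$ sequences therefore occur. With $\eta=d_t/(ed_t+n)$ and $|T|\le2n$,
$$\binom{|T|}{k_t}\le\eta^{-k_t}(1+\eta)^{2n}\le e^{18\omega(d_t)}.$$
Each sequence that occurs thus allows at most $e^{18b_0}$ choices of update sets. In all, there are at most $2^{q+21b_0+1}e^{18b_0}\le e^{3q}$ counted sets.

Lemma 5 now gives $nP(E)\le e^4(33b+1+Y)$, with $Y$ light. By the moment argument above, these variables $Y$ sum to at most $CN\log(2/\delta)$ with probability at least $1-\delta/2$. Take for $H$ the examples counted by $M(\lambda)$, use $n\le m_{ij}$ at each node, and apply Lemma 4. □

**Proof of Theorem 3**: Give every class one common point, and give each class $1<j<N$ a further $L$ rare points. Each rare point has probability $1/(2m)$, and the common points share the remaining mass. A point $x$ of class $j$ is $u_j+z_x$, where all the $u_j$ and $z_x$ are orthonormal. Thus $R^2=2$.

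Each rare point is unseen with probability at least $1/2$. With probability at least $1/3$, therefore, at least a quarter of them are unseen. Call this event $\Omega$.

All thresholds are zero. Before normalization, the weight vectors are

- $u_a-u_b+\eta\sum s_xz_x$ at a node $(a,b)$ with $b-a\ge2$, where the sum is over the points of the classes strictly between $a$ and $b$;
- $u_{j-1}+\eta\sum s_xz_x$ at a node $(j-1,j)$ with $j<N$, where the sum is over class $j$, with $s_x=-1$ for seen points and $s_x=1$ for unseen points;
- $u_{N-1}-u_N$ at node $(N-1,N)$.

Here $\eta>0$ is small enough that all norms are at most 2. Each node separates the training examples of its two classes.

At nodes of the first kind, the signs $s_x=\pm1$ let us route the intermediate classes as we please. We send each class $1<j<N$ to $(j-1,j+1)$, by always discarding an end that is not adjacent to $j$. From there, we send its unseen rare points to $(j-1,j)$, and its other points to $(j,j+1)$.

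Every unseen rare point is misclassified, so on $\Omega$ the error is at least $(N-2)L/(8m)$. Training examples are tested at fewer than $3N$ nodes, always with signed margin at least $1/2$. Hence $R^2D_{\rm path}\le24N$, which proves (a).

Only the nodes $(j-1,j+1)$ violate locality. Each needs the vector $\sigma_j\in\{0,1\}^L$ that records which rare points of class $j$ were seen. We use the parity strategy familiar from hat-guessing puzzles. For some fixed $\sigma$, the event $\Omega\cap\{\sum_j\sigma_j\equiv\sigma\bmod2\}$ has probability at least $2^{-L}/3$. Let node $(j-1,j+1)$ use $\sigma+\sum_{i\ne j}\sigma_i\bmod2$ in place of $\sigma_j$. The rule is now local, and on that event it produces the same DDAG as before. This proves (b). □
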